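# THE NUMBER OF LOCAL MINIMIZERS OF QUADRATIC PROGRAMS WITH LINEAR SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the largest number of strict local minimizers of a strongly convex quadratic function under linear second-order cone (SOC) complementarity constraints, with a positive definite matrix and no further inequalities. A scalar complementarity constraint allows two. With one cone of dimension $m$ and $n\ge3$ upper-level variables, the number is $\Theta(m\min\{m,n\})$. With cones of dimensions $m_1,\dots,m_\ell$ and unrestricted $n$, it lies between $\prod_i(m_i^2/36)$ and $\prod_i(8m_i^2+3)$. This lower bound holds on an open set of well-conditioned instances of a test problem of Yamamura, Okuno, Hayashi and Fukushima. Their smoothing SQP method, suitably started and under their assumption on the Hessian approximations, converges to any prescribed one of these minimizers. We also show that global minimization is W[1]-hard in the number of cones.

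**Key words:** *second-order cone complementarity, local minimizers, sequential quadratic programming, eigenvalue optimization*

**Mathematics Subject Classification:** *90C26, 90C33, 90C60*

## 1 Introduction

We consider the problem

$$\begin{array}{ll}\underset{x,y,z}{\text{Minimize}}&f(x,y)\\ \text{subject to}&Ax\le b,\quad z=Nx+My+q,\quad \mathcal K\ni y\perp z\in\mathcal K,\end{array}\tag{1.1}$$

where $x\in\mathbb R^n$, $y,z\in\mathbb R^m$, the matrix $A$ has $p\ge0$ rows, and $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_\ell}$. Each factor $\mathcal K^{m_i}=\{(u_1,\tilde u)\in\mathbb R\times\mathbb R^{m_i-1}\mid\|\tilde u\|\le u_1\}$ is a second-order cone (SOC) with $m_i\ge2$. The function $f$ is always a polynomial of degree at most two.

Yamamura, Okuno, Hayashi and Fukushima [18] proposed a smoothing sequential quadratic programming (SQP) method for (1.1), building on [9, 19]. Under boundedness assumptions and a condition that holds when $M$ is positive definite, they proved that its nondegenerate accumulation points are B-stationary. Later work includes first- and second-order optimality conditions [20, 4] and an augmented Lagrangian method [11]. These results concern stationarity and local optimality. How close they come to solving (1.1) depends on how many local minimizers it can have.

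For related problems this number is small. With $\ell$ scalar complementarity constraints, the feasible set is a union of $2^\ell$ polyhedra. A convex objective then has at most $2^\ell$ strict local minimizers, and $2^\ell$ convex programs give the global minimum. Cui, Chang, Hong and Pang [5] proved finiteness for piecewise linear-quadratic programs. Martínez [12] showed that a quadratic function on a sphere of any dimension has at most one local nonglobal minimizer, and Wang, Song and Xia [17] studied one general quadratic constraint. We know of no corresponding count for SOC complementarity constraints.

We show that each cone can multiply the number of local minimizers by a factor quadratic in its dimension, and by no more.

- Problem (1.1) has at most $2^p\prod_i(8m_i^2+3)$ strict local minimizers (Theorem 3.1).
- For $\ell=1$, $p=0$, $n\ge3$, positive definite $M$ and strongly convex $f$, the largest number is $\Theta(m\min\{m,n\})$ (Corollary 4.3).
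- For $p=0$ and $f=\|x\|^2+\|y\|^2$, the objective of the first experiment in [18], an open set of well-conditioned instances has at least $\prod_i(m_i^2/36)$ nondegenerate strict local minimizers with distinct values (Theorem 5.3). The robust bilevel model of the second experiment, without its inequalities, can also have quadratically many (Theorem 5.4).
- Each minimizer in Theorem 5.3 is the limit of runs that satisfy all the assumptions of the convergence theorem in [18] (Proposition 6.1). Moreover, unless FPT = W[1], no method solves (1.1) globally in time $g(\ell)$ times a polynomial (Theorem 6.2).

The upper bounds count complex critical points, as in the study of algebraic degrees [7, 14]. The main work lies in the lower bounds. They use a separation of scales, in the spirit of Viro's patchworking [16], to make one cone reproduce the oscillations of a polynomial at many different objective levels.

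Section 2 collects preliminaries, and Section 3 proves the upper bounds. Sections 4 and 5 contain the constructions. Section 6 draws consequences for algorithms, and Section 7 concludes.

We write $y^i$ for the $i$-th block of $y$, $J$ for $\operatorname{diag}(1,-1,\dots,-1)$ of the appropriate size, and $\mathbb S^{d-1}$ for the unit sphere in $\mathbb R^d$. The smallest eigenvalue and singular value are denoted by $\lambda_{\min}$ and $\sigma_{\min}$. A positive definite $M$ need not be symmetric unless this is stated.

## 2 Preliminaries

### 2.1 Nondegeneracy and Regular Minimizers

Two nonzero vectors $y,z$ in one SOC are perpendicular if and only if

$$y^\top Jy=0\quad\text{and}\quad z=sJy\ \text{ for some }s>0;\tag{2.1}$$

see [1]. In that case $s=z_1/y_1$. A feasible point of (1.1) is *nondegenerate* if $y^i+z^i\in\operatorname{int}\mathcal K^{m_i}$ for all $i$. This is equivalent to [18, Definition 3.1], and it holds for every block of the form (2.1). Complementarity is equivalent to $\Phi(y,z):=y-P_{\mathcal K}(y-z)=0$, where $P_{\mathcal K}$ is the Euclidean projection.

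**Lemma 2.1.** *Let $M$ be positive definite and $p=0$. Each $x$ determines a unique feasible point $(x,y(x),z(x))$. It depends continuously on $(x,M,N,q)$, and smoothly near a nondegenerate point.*

*Proof.* Existence, uniqueness and continuity are standard for strongly monotone variational inequalities [8, Chapter 2]. At a nondegenerate point, $P_{\mathcal K}$ is smooth near $y-z$, with a symmetric Jacobian $0\preceq E\preceq I$. The Jacobian of $y\mapsto\Phi(y,Nx+My+q)$ is $I-E+EM$. Suppose that it annihilates $d$, and put $g=d-Md$. Then $d=Eg$ and $d^\top Md=-g^\top E(I-E)g\le0$, so $d=0$. The implicit function theorem applies. □

**Definition 2.2.** A nondegenerate feasible point is a *regular minimizer* if the feasible set is locally the graph of a smooth map $x\mapsto(y(x),z(x))$, and $f(x,y(x))$ has zero gradient and positive definite Hessian there.

A regular minimizer is a strict local minimizer and an isolated B-stationary point. It persists under $C^2$-small perturbations of $f(x,y(x))$.

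### 2.2 Wells and Critical Points

**Definition 2.3.** Let $F$ be continuous on a set $Z$. A compact set $U\subseteq Z$ is a *well* of $F$ if $\min_UF<\min_{\partial U}F$, where the boundary is taken relative to $Z$ and $\min\emptyset=\infty$.

A well contains a local minimizer in its interior, and it remains a well under uniformly small perturbations of $F$. If an interval $I$ is a well of $t\mapsto\min_{u\in\mathbb S^{d-1}}F(t,u)$, then $I\times\mathbb S^{d-1}$ is a well of $F$.

A smooth function on a manifold is *Morse* if its Hessian is nonsingular at every critical point. If the manifold is defined by equations with independent gradients, such a critical point gives a solution of the Lagrange equations with nonsingular Jacobian.

We use two classical results. The first is the parametric transversality theorem applied to the gradient.

**Lemma 2.4** ([10, Chapter 2])**.** *Let $F_\theta(\zeta)$ be smooth in $(\theta,\zeta)$, where $\theta$ ranges over an open subset of a Euclidean space and $\zeta$ over a manifold. If $\zeta\mapsto\nabla_\theta F_\theta(\zeta)$ has an injective derivative at every $(\theta,\zeta)$, then $F_\theta$ is Morse for almost every $\theta$.*

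In particular, adding almost any linear function makes a smooth function on a submanifold Morse.

**Lemma 2.5** (Multihomogeneous Bézout bound [13])**.** *Divide the unknowns of a square polynomial system into groups of sizes $k_0,\dots,k_t$. Suppose that equation $e$ has degree at most $d_{ej}$ in group $j$. Then the number of solutions with nonsingular Jacobian is at most the coefficient of $\prod_jT_j^{k_j}$ in $\prod_e\sum_jd_{ej}T_j$.*

## 3 Upper Bounds

We begin with a bound that requires no assumption on the data.

**Theorem 3.1.** *Problem (1.1) has at most $2^p\prod_{i=1}^\ell(8m_i^2+3)$ strict local minimizers.*

*Proof.* Introduce slack variables $\sigma\in\mathbb R^p_+$ and put $w=(x,\sigma,y,z)$. The feasible set becomes $\{w\in\Omega\mid Ew=e\}$, where $Ew=e$ collects the linear equations and $\Omega$ is defined by $\sigma\ge0$ and complementarity.

Take any $k$ strict local minimizers. Surround them by disjoint closed balls, in each of which the center is the only minimizer over the feasible set. By compactness, for large $\Lambda$ the intersections of these balls with $\Omega$ are wells of $f+\Lambda\|Ew-e\|^2$ on $\Omega$. Hence

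$$F(w)=f(x,y)+\Lambda\|Ew-e\|^2+c^\top w$$

has at least $k$ local minimizers on $\Omega$ for all small $c$.

Divide $\Omega$ into smooth strata by prescribing which slacks vanish and which of the six cases below holds in each block. By Lemma 2.4, we may choose $c$ so that $F$ is Morse on every stratum. Every local minimizer is a critical point on its stratum.

The critical point equations belonging to $x$ and $\sigma$ are linear. For block $i$, omit the superscript and let $g=\nabla_{y^i}F$ and $h=\nabla_{z^i}F$, which are affine in $w$. The equations are as follows.

(a) *Both vectors vanish, or one is interior and the other vanishes* (three cases). There are $2m_i$ linear equations.

(b) *One vector is a nonzero boundary point and the other vanishes* (two cases). Up to exchanging $y$ and $z$, the equations are
$$z=0,\qquad g=\nu Jy,\qquad y^\top Jy=0,$$
with one additional unknown $\nu$.

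(c) *Both vectors are nonzero.* By (2.1), the equations are
$$z=sJy,\qquad g+sJh=\nu Jy,\qquad y^\top Jy=0,\qquad h^\top Jy=0,$$
with two additional unknowns $(s,\nu)$. These are the Lagrange equations for the constraints $z=sJy$ and $y^\top Jy=0$, after eliminating the multiplier of the first constraint, which equals $h$.

Each critical point gives a solution with nonsingular Jacobian. Apply Lemma 2.5, with $w$ as group $0$ and the additional unknowns of block $i$ as group $i$. Block $i$ contributes

$$T_0^{2m_i},\qquad 2T_0^{m_i+1}(T_0+T_i)^{m_i},\qquad 4T_0^2(T_0+T_i)^{2m_i}$$

in cases (a), (b) and (c), respectively. Since $T_i$ occurs in no other block, the bound for a stratum is a product of factors $1$, $2m_i$ or $4\binom{2m_i}2$. Summing over the strata gives

$$k\le2^p\prod_i\Big(3+4m_i+4\tbinom{2m_i}2\Big)=2^p\prod_i(8m_i^2+3).\qquad\square$$

With few upper-level variables, a single cone admits a better bound.

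**Theorem 3.2.** *Let $\ell=1$, $p=0$ and $n\ge1$. If $M$ is positive definite and $f$ is convex, then (1.1) has at most $20mn$ strict local minimizers.*

*Proof.* The feasible points with $y=0$ form a convex set, and so do those with $z=0$. Together they contain at most two strict local minimizers. Take $k$ others.

Small disjoint balls around their $x$-components are wells of $f(x,y(x))$ on which $y(x)$ and $z(x)$ are nonzero. By Lemma 2.1, this survives small changes of the data. We may therefore assume that $E_s:=(N,\ M-sJ)$ has rank $m$ for every $s$. Indeed, this means that the pair $(JM,JN)$ is controllable, which is a dense condition. After a small linear perturbation of $f$, the wells contain $k$ regular minimizers.

Consider the Lagrangian

$$L(x,y,\eta,s,\nu)=f(x,y)+\eta^\top\big(Nx+(M-sJ)y+q\big)-\nu\,y^\top Jy.$$

For a nonzero boundary point $y$, the matrix $J$ is negative semidefinite on $(Jy)^\perp$. Hence $M-sJ$ is positive definite on that subspace, and the Jacobian of the constraints with respect to $(y,s)$ is nonsingular. Each regular minimizer thus gives a critical point of $L$ with nonsingular Hessian.

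We can also arrange that the Hessian with respect to $\zeta=(x,y,\eta)$ alone is nonsingular at these points. Since $E_s$ has full rank, this amounts to nonsingularity of the quadratic form $\nabla^2_{(x,y)}L$ on $\ker E_s$. At a given minimizer $(\bar x,\bar y)$, it is achieved by adding a small positive multiple of $\|(x,y)-(\bar x,\bar y)\|^2$ to $f$, which changes neither that point nor its multipliers. The property is stable under perturbation, so we can treat the $k$ points in turn.

Write $L=(\zeta,1)^\top H(s,\nu)(\zeta,1)$ with $H$ symmetric. Let $\Delta_1=\det H$, and let $\Delta_0$ be the principal minor belonging to $\zeta$. Where $\Delta_0\ne0$, the function $L(\cdot,s,\nu)$ has a unique critical point, with value $\Delta_1/\Delta_0$. By taking a Schur complement of the Hessian, our $k$ points give distinct critical points of $\Delta_1/\Delta_0$ with nonsingular Hessian. They are solutions with nonsingular Jacobian of

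$$\Delta_0\,\partial_s\Delta_1=\Delta_1\,\partial_s\Delta_0,\qquad\Delta_0\,\partial_\nu\Delta_1=\Delta_1\,\partial_\nu\Delta_0.\tag{3.1}$$

The $\eta\eta$-block of $H$ is zero. The variable $s$ occurs only in the rows and columns of $\eta$, and $\nu$ occurs only outside them. Expanding the determinants shows that $\Delta_0$ and $\Delta_1$ have degrees at most $(2m,n)$ and $(2m,n+1)$ in $(s,\nu)$. The equations (3.1) therefore have degrees at most $(4m-1,2n+1)$ and $(4m,2n)$. Lemma 2.5 gives $k\le16mn+4m-2n$, and so $k+2\le20mn$. □

## 4 Lower Bound for a Single Cone

All our constructions start from copies of one polynomial placed at different scales.

**Lemma 4.1.** *Let $h\ge1$, $k\ge2$ and $\eta>0$. There are polynomials $\beta_1,\dots,\beta_h$ of degree $k$ and pairwise disjoint compact intervals $I_{ia}\subset(0,\eta)$, for $1\le i\le h$ and $1\le a\le k-1$, such that*

(a) *$\sum_{j\le i}\beta_j^2<1$ at the midpoint of $I_{ia}$;*

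(b) *$|\beta_i|\ge6$ at both endpoints of $I_{ia}$.*

*Proof.* Let $\beta$ be a multiple of $t(t-1)\cdots(t-k+1)$ with $|\beta(a\pm\frac13)|\ge6$ for $1\le a\le k-1$. For $\rho>0$, put

$$\beta_j(t)=\beta(t/\rho^j),\qquad I_{ia}=\rho^i\,[a-\tfrac13,\ a+\tfrac13].$$

Then (b) holds. For small $\rho$, the intervals are disjoint and lie in $(0,\eta)$. At the midpoint of $I_{ia}$ we have $\beta_i=0$, while $\beta_j=\beta(\rho^{i-j}a)\to0$ as $\rho\to0$ for each $j<i$. This gives (a). □

In the next theorem, some coordinates of the cone generate the polynomials, and the others supply a sphere. A point of the sphere can match $\beta_1,\dots,\beta_i$ at the midpoint of $I_{ia}$, but not at its endpoints.

**Theorem 4.2.** *Let $3\le n\le m-2$. There is an instance of (1.1) with $\mathcal K=\mathcal K^m$, $p=0$, a positive diagonal matrix $M$ and a strongly convex $f$ that has at least $(n-2)(m-n-1)$ regular minimizers.*

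*Proof.* Put $h=n-2$ and $k=m-n$. Write $y=(y_1,y',y'')\in\mathbb R\times\mathbb R^k\times\mathbb R^{n-1}$, split $z$ likewise, and write $x=(x_1,x'')$. Take the linear equations

$$z_1=y_1+x_1,\qquad z'_a=a\,y'_a-1\quad(1\le a\le k),\qquad z''=y''+x''.$$

The feasible points with $y\ne0$ and $z\ne0$ form a relatively open set. By (2.1), for any fixed $R>0$ it is parametrized by $(s,u)\in(0,\infty)\times\mathbb R^{n-1}$ through

$$y'_a=\frac1{s+a},\qquad y''=Ru,\qquad y_1=\|(y',y'')\|,\qquad z=sJy.$$

Let $\pi(s)=\prod_{a=1}^k(1+s/a)$, and apply Lemma 4.1 with $\eta$ so small that $\pi\le2$ on $(0,\eta)$. By partial fractions, there are affine functions $L_j$ with $L_j(y')=\beta_j(s)/\pi(s)$. For $0<\varepsilon<1$, define

$$f=\Big(\frac{y_1}R-1\Big)^2+\sum_{j=1}^h\varepsilon^j\Big(\frac{y''_j}R-L_j(y')\Big)^2.$$

As $R\to\infty$, this converges uniformly on compact sets of $(s,u)$ to

$$F(s,u)=(\|u\|-1)^2+\sum_{j=1}^h\varepsilon^j\Big(u_j-\frac{\beta_j(s)}{\pi(s)}\Big)^2.$$

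Let $U_{ia}=I_{ia}\times\{\|u\|\le2\}$. On its boundary, either $\|u\|=2$ or $|\beta_i/\pi|\ge3$. In both cases $F\ge\varepsilon^i$.

At the midpoint of $I_{ia}$, take $u_j=\beta_j/\pi$ for $j\le i$ and $u_j=0$ for $i<j\le h$. By Lemma 4.1(a), the remaining coordinate $u_{h+1}$ can be chosen so that $\|u\|=1$. Then $F=O(\varepsilon^{i+1})$.

For small $\varepsilon$ and then large $R$, the $h(k-1)$ disjoint sets $U_{ia}$ are therefore wells of $f$. Add a small multiple of $\|x\|^2+\|y\|^2$ to make $f$ strongly convex, and a small linear function of $x$ to make it Morse on the parametrized set. Each well now contains a regular minimizer. □

**Corollary 4.3.** *Let $m\ge2$ and $n\ge3$. Among instances with $\mathcal K=\mathcal K^m$, $p=0$, positive definite $M$ and strongly convex $f$, the largest number of strict local minimizers is $\Theta(m\min\{m,n\})$.*

*Proof.* Theorems 3.1 and 3.2 give the upper bound. For $m\ge6$, apply Theorem 4.2 with $n'=\min\{n,\lfloor m/2\rfloor\}$ upper-level variables, and let the remaining ones enter only through terms $x_j^2$ in $f$. This gives at least $mn'/9$ minimizers. For $m<6$, one minimizer suffices. □

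## 5 Well-Conditioned Instances of the Test Problems

The objective in Theorem 4.2 is badly conditioned. We now show that quadratic growth also occurs in the two models tested in [18], with uniformly bounded matrices. Both reduce to an eigenvalue function of one variable.

### 5.1 An Eigenvalue Function with Many Wells

For real symmetric $d\times d$ matrices $S_0$ and $S_1$, define

$$\psi(t)=t^2+\lambda_{\min}(S_0+tS_1).\tag{5.1}$$

This function takes each value at most $2d$ times, because $\det(t^2I+tS_1+S_0-cI)$ has degree $2d$. Quadratically many wells must therefore lie at many different levels.

**Proposition 5.1.** *For each $d\ge5$, there are $S_0,S_1$ such that $\psi$ has $\lfloor(d-2)^2/8\rfloor$ pairwise disjoint intervals as wells.*

*Proof.* Let $h$ be an integer nearest to $(d-2)/4$, and put $k=d-1-2h$. Checking the residues of $d$ modulo $4$ gives $h(k-1)=\lfloor(d-2)^2/8\rfloor$. Take $\beta_j$ and $I_{ia}$ from Lemma 4.1.

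Denote the coordinates of $\mathbb R^d$ by $\xi_0,\dots,\xi_k$, $v_1,\dots,v_h$ and $v'_1,\dots,v'_h$. Let $\hat\beta_j(\xi)$ be the linear form obtained from $\beta_j(t)$ by replacing each $t^a$ with $\xi_a$. For positive weights $\Lambda,\Lambda_1,\dots,\Lambda_h$, define the quadratic form

$$Q_t=\Lambda\sum_{a=0}^{k-1}(t\xi_a-\xi_{a+1})^2-\xi_0^2+\sum_{j=1}^h\Big[(v_j-\hat\beta_j(\xi))^2+\Lambda_j(tv_j-v'_j)^2\Big].$$

It is a quadratic polynomial in $t$, with leading coefficient

$$E=\Lambda\sum_{a<k}\xi_a^2+\sum_j\Lambda_jv_j^2.$$

For $\delta>0$, the form $Q_t+\delta E$ is positive definite in $(v,v')$. Its minimum over these variables is

$$\Lambda\sum_{a<k}(t\xi_a-\xi_{a+1})^2-\xi_0^2+\delta\Lambda\sum_{a<k}\xi_a^2+\sum_{j=1}^h\frac{\delta\Lambda_j}{1+\delta\Lambda_j}\,\hat\beta_j(\xi)^2.\tag{5.2}$$

Choose $\Lambda_j=R^{2(h-j)+2}$ and $\delta_i=R^{-2(h-i)-1}$, so that $\delta_i\Lambda_j=R^{2(i-j)+1}$. As $R\to\infty$ with $\Lambda$ fixed, the form (5.2) with $\delta=\delta_i$ converges to

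$$\Lambda\sum_{a<k}(t\xi_a-\xi_{a+1})^2+\Big(\sum_{j\le i}\hat\beta_j(\xi)^2-\xi_0^2\Big).\tag{5.3}$$

The first sum vanishes exactly on the line spanned by $(1,t,\dots,t^k)$. At that vector, the second term equals $\sum_{j\le i}\beta_j(t)^2-1$. Hence (5.3) takes a negative value when $t$ is the midpoint of $I_{ia}$. When $t$ is an endpoint, the second term is positive at every nonzero point of the line. By compactness of the unit sphere, (5.3) is then positive definite for all large $\Lambda$.

Fix a $\Lambda$ that works for all endpoints, and then fix a large $R$. For every $(i,a)$, the form $Q_t+\delta_iE$ is positive definite at the endpoints of $I_{ia}$ and takes a negative value at the midpoint.

These finitely many conditions are open. They persist if we add a small positive multiple of $t^2\|(\xi,v,v')\|^2$ to $Q_t$, which makes its leading coefficient $E$ positive definite. In coordinates that are orthonormal for $E$, the matrix of $Q_t$ is $t^2I+tS_1+S_0$. Thus $\psi<-\delta_i$ at the midpoint of $I_{ia}$, and $\psi>-\delta_i$ at its endpoints. □

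**Remark 5.2.** The distance from a stable complex matrix $Z$ to instability is the minimum of $\sigma_{\min}(Z-\mathrm it I)$ over real $t$; see [3]. Take
$$Z=-\kappa I-\kappa^{-1}\big(\tfrac12S_0-\tfrac18S_1^2\big)-\tfrac{\mathrm i}2S_1.$$
For large $\kappa$ this matrix is stable, and $\sigma_{\min}(Z-\mathrm itI)^2=\kappa^2+\psi(t)+O(1/\kappa)$. So this classical problem can also have $\lfloor(d-2)^2/8\rfloor$ local minimizers.

### 5.2 The Least-Norm Problem

The first experiment in [18] uses $f=\|x\|^2+\|y\|^2$ and a symmetric positive definite $M$. If $M=I$, then $\|y(x)\|=\operatorname{dist}(Nx+q,\mathcal K)$ is convex, and there is only one local minimizer. A moderate condition number already allows the order of growth in Theorem 3.1.

**Theorem 5.3.** *Let $p=0$ and $f=\|x\|^2+\|y\|^2$. For every $\mathcal K$, there are $n\le m$ and a nonempty open set of data $(M,N,q)$, with $M$ ranging over symmetric matrices, on which the following hold.*

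(a) *$0.4I\prec M\prec17I$, and all singular values of $N$ lie in $(4,5)$.*

(b) *Problem (1.1) has at least*
$$\prod_{i:\,m_i\ge7}2\Big\lfloor\frac{(m_i-4)^2}8\Big\rfloor\ \ge\ \prod_{i=1}^\ell\frac{m_i^2}{36}$$
*regular minimizers with pairwise distinct objective values.*

*Proof.* We first treat one cone with $m\ge7$, and put $n=d=m-2$.

*Step 1: a family of instances.* After an orthogonal change of the first two coordinates, we may write $y=(a_1,a_2,v)$, with
$$\mathcal K=\{a_1,a_2\ge0,\ 2a_1a_2\ge\|v\|^2\},\qquad Jy=(a_2,a_1,-v).$$
For symmetric positive definite $d\times d$ matrices $M_1$ and $W$, take

$$M=\begin{pmatrix}1&3&0\\3&16&0\\0&0&M_1\end{pmatrix},\qquad N=\begin{pmatrix}0\\0\\W^{-1/2}\end{pmatrix},\qquad q=\begin{pmatrix}-22\\-56\\0\end{pmatrix}.$$

Consider the relatively open set of feasible points of the form (2.1) with $\frac34<s<\frac32$. The first two equations become $a_1+(3-s)a_2=22$ and $(3-s)a_1+16a_2=56$. Their unique solution is

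$$a_1=\frac{72}{7-s}+\frac{16}{1+s}>0,\qquad a_2=\frac{18}{7-s}-\frac4{1+s}>0.$$

The set is therefore parametrized by $s$ and $u\in\mathbb S^{d-1}$ through

$$v=\sqrt{2a_1a_2}\,u,\qquad x=-W^{1/2}\xi,\qquad\xi:=(sI+M_1)v.$$

Since $\|y\|=a_1+a_2$, the objective is

$$F(s,u)=(a_1+a_2)^2+2a_1a_2\;u^\top(sI+M_1)W(sI+M_1)u.\tag{5.4}$$

For $M_1=I$ and $W=\omega I$ with $\omega=7/128$, it equals

$$F_0(s)=\Big(\frac{90}{7-s}+\frac{12}{1+s}\Big)^2+\omega\Big(2592\Big(\frac{1+s}{7-s}\Big)^2-128\Big).$$

We have $F_0'(1)=-21+384\omega=0$. Both functions being squared are positive and have positive second derivatives, so $\kappa:=F_0''(1)/2>0$. Also, $2a_1a_2=40$ at $s=1$.

*Step 2: creating the wells.* Take $S_0,S_1$ from Proposition 5.1. Put $\theta=\kappa/(160\omega)$ and

$$M_1=I-2\theta\varepsilon S_1,\qquad W=4\omega\,(I+M_1)^{-1}(I+\theta\varepsilon^2S_0)(I+M_1)^{-1}.$$

For $s=1+\varepsilon t$ with $t$ bounded,

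$$(sI+M_1)(I+M_1)^{-1}=I+\varepsilon t(I+M_1)^{-1}=\tfrac{1+s}2I+\tfrac12\theta\varepsilon^2tS_1+O(\varepsilon^3).$$

Consequently,

$$(sI+M_1)W(sI+M_1)=\omega(1+s)^2I+4\omega\theta\varepsilon^2(S_0+tS_1)+O(\varepsilon^3).$$

Substituting in (5.4) gives

$$\min_{u\in\mathbb S^{d-1}}F(1+\varepsilon t,u)=F_0(1)+\kappa\varepsilon^2\psi(t)+O(\varepsilon^3).$$

For small $\varepsilon>0$, the function $F$ thus has $\lfloor(m-4)^2/8\rfloor$ disjoint wells, each the product of an interval and the sphere. Statement (a) holds for small $\varepsilon$ because it holds at $\varepsilon=0$.

*Step 3: regularity.* At $\varepsilon=0$, we have $\xi=\varrho(s)u$ with $\varrho>0$ and $\varrho'>0$ on $[\frac34,\frac32]$. Hence $(s,u)\mapsto\xi$ is a local diffeomorphism for small $\varepsilon$. Fix such an $\varepsilon$, and regard $W$ as a parameter. The map $\nabla_WF=\xi\xi^\top$ has an injective derivative because $\xi\ne0$. By Lemma 2.4, an arbitrarily small change of $W$ makes $F$ Morse. Since $F(s,u)=F(s,-u)$, each well then contains two regular minimizers.

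*Step 4: products and distinct values.* For general $\mathcal K$, take the direct sum of these instances. In a block with $m_i\le6$, use $M=I$, $N=\frac92I$ and $q=(1,0,\dots,0)$, for which $x=0$ gives a regular minimizer. Every tuple of regular minimizers of the blocks is a regular minimizer. This gives the first count in (b). The inequality in (b) holds factor by factor: directly for $m_i\le7$, and from $2\lfloor(m_i-4)^2/8\rfloor\ge m_i^2/16-1$ for $m_i\ge8$.

The $x$-components $x^{(j)}$ of these minimizers are distinct. Choose $c$ so that the numbers $c^\top x^{(j)}$ are distinct, and replace $q$ by $q+\tau Nc$. After a translation of $x$, this replaces $\|x\|^2$ by $\|x-\tau c\|^2$. The $j$-th local minimum value has derivative $-2c^\top x^{(j)}$ at $\tau=0$, so the values are pairwise distinct for small $\tau\ne0$. By Lemma 2.1, all these properties persist in a neighborhood of the resulting data. □

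### 5.3 The Bilevel Problem with a Robust Follower

Within each block, the values of the minimizers just constructed are close together, and we have given no bound on their distance from the optimal value. The second model in [18] yields quadratically many minimizers with a definite optimality gap. In dimension $n$, without upper-level inequalities and with the identity as lower-level matrix, it reads

$$\begin{array}{ll}\text{Minimize}&\|x-Cy\|^2+\sum_{j=1}^nx_j\\[2pt] \text{subject to}&y\ \text{ minimizes }\ \displaystyle\max_{\|\hat x-x\|\le r}\hat x^\top y+\tfrac12\|y\|^2.\end{array}\tag{5.5}$$

For $r>0$, the constraint is equivalent to $\mathcal K^{n+1}\ni(y_0,y)\perp(r,x+y)\in\mathcal K^{n+1}$, where necessarily $y_0=\|y\|$. By Theorem 3.1, there are at most $8(n+1)^2+3$ strict local minimizers.

**Theorem 5.4.** *Let $n\ge10$ and $d=\lfloor n/2\rfloor$. There is a matrix $C$ with $\|C\|<3$ such that, for all sufficiently large $r$, problem (5.5) has at least $2\lfloor(d-2)^2/8\rfloor$ regular minimizers with values above $r^2/3$. The feasible point $x=y=0$ has value zero.*

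*Proof.* The feasible points with $\|x\|>r$ are
$$x=-r(1+\gamma)u,\qquad y=r\gamma u\qquad(\gamma>0,\ u\in\mathbb S^{n-1}),$$
and they are nondegenerate. With $G=I+C$, the objective divided by $r^2$ is

$$F_G(\gamma,u)-\frac{1+\gamma}r\sum_ju_j,\qquad F_G(\gamma,u):=\|(I+\gamma G)u\|^2.\tag{5.6}$$

Take $S_0,S_1$ from Proposition 5.1, and set

$$X=-I-\varepsilon S_1,\qquad Y=-X+\varepsilon^2(4S_0-S_1^2),\qquad G=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}.$$

Let $\gamma=\frac12+\varepsilon t$ with $t$ bounded, and put $V=-\gamma X-\frac12I=\varepsilon(tI+\frac12S_1)+O(\varepsilon^2)$. The off-diagonal blocks of $(I+\gamma G)^\top(I+\gamma G)$ are $\pm\gamma^2(XY-YX)=O(\varepsilon^3)$. Both diagonal blocks equal

$$\begin{aligned}(I+\gamma X)^2+\gamma^2Y^2&=\tfrac12I+2V^2+\tfrac12\varepsilon^2(4S_0-S_1^2)+O(\varepsilon^3)\\&=\tfrac12I+2\varepsilon^2(t^2I+tS_1+S_0)+O(\varepsilon^3).\end{aligned}$$

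If $n$ is odd, append a zero row and column to $G$. This adds the singular value $1$ to $I+\gamma G$. In either case,

$$\min_uF_G(\tfrac12+\varepsilon t,u)=\tfrac12+2\varepsilon^2\psi(t)+O(\varepsilon^3).$$

For small $\varepsilon$, we obtain $\lfloor(d-2)^2/8\rfloor$ disjoint wells with minimum values near $\frac12$, and $\|C\|$ is near $\sqrt5$.

At $\varepsilon=0$, the eigenvalues of $G$ belong to $\{-1\pm\mathrm i,0\}$. Thus $I+\gamma G$ and $I+2\gamma G$ are nonsingular for $\gamma\in[\frac14,\frac34]$ and all nearby $G$. The derivative of $\frac12\nabla_GF_G=\gamma(I+\gamma G)uu^\top$ in a direction $(\dot\gamma,\dot u)$ with $\dot u\perp u$ is

$$\dot\gamma(I+2\gamma G)uu^\top+\gamma(I+\gamma G)(\dot uu^\top+u\dot u^\top).$$

If this matrix vanishes, multiplying it by $\dot u$ gives $\dot u=0$, and then $\dot\gamma=0$. By Lemma 2.4, a small change of $G$ makes $F_G$ Morse for $\frac14<\gamma<\frac34$. Each well contains a pair $(\gamma,\pm u)$ of minimizers with positive definite Hessian. They persist in (5.6) for large $r$. □

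## 6 Consequences for Algorithms

### 6.1 Limits of the Smoothing SQP Method

Algorithm 1 of [18] keeps $w=(x,y,z)$ in the affine set $\mathcal A=\{z=Nx+My+q\}$ and replaces $\Phi$ by a Chen–Mangasarian smoothing $\Phi_\mu$. At iteration $k$, a quadratic subproblem with matrix $B_k$ gives a direction $dw^k$ and a multiplier $v^k$ for the linearized constraint $\Phi_{\mu_k}=0$. A step size of at most one is chosen by an Armijo search on $\theta_{\mu_k}=f+\alpha\|\Phi_{\mu_k}\|_1$, and $\mu_k$ decreases geometrically. The penalty parameter $\alpha$ is unchanged whenever $\alpha\ge\|v^k\|_\infty+\delta$, where $\delta>0$ is fixed.

The following proposition adapts the classical capture argument for descent methods [2]. The algorithm is run without a termination test.

**Proposition 6.1.** *Let $p=0$, let $M$ be positive definite, and let $\bar w$ be a regular minimizer. Fix $0<\gamma_1\le\gamma_2$ and a sufficiently large initial penalty parameter $\alpha$. If $w^0\in\mathcal A$ is close enough to $\bar w$ and $\mu_0$ is small enough, then every run with $\gamma_1I\preceq B_k\preceq\gamma_2I$ satisfies [18, Assumption 1] and converges to $\bar w$.*

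*Proof.* As $(w,\mu)\to(\bar w,0)$, the value and Jacobian of $\Phi_\mu$ converge to those of $\Phi$ at $\bar w$, by [18, Propositions 4.5 and 4.8] applied to each block. The limiting constraints have independent gradients by the proof of Lemma 2.1. Hence the direction tends to zero and the multiplier remains bounded, uniformly over the admissible matrices $B_k$. A large $\alpha$ is therefore never changed near $(\bar w,0)$.

The same nonsingularity gives $\|y-y(x)\|=O(\|\Phi(y,z)\|_1)$ on $\mathcal A$ near $\bar w$. For large $\alpha$, the point $\bar w$ is thus a strict local minimizer of $\theta_0=f+\alpha\|\Phi\|_1$ on $\mathcal A$.

Choose a closed ball in $\mathcal A$, of radius $R$ around $\bar w$, on which no block of $y-z$ has a zero spectral value. Take it so small that $\bar w$ is its only B-stationary point and its only minimizer of $\theta_0$. Choose $R'<R/2$ so that, whenever $\|w^k-\bar w\|\le R'$ and $\mu_k\le R'$, the penalty parameter is unchanged and $\|dw^k\|<R/2$. Put

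$$\Delta=\min\{\theta_0(w)-\theta_0(\bar w)\mid w\in\mathcal A,\ R'\le\|w-\bar w\|\le R\}>0.$$

By [18, Proposition 4.6 and (6.15)–(6.16)], there is a constant $c$ such that $|\theta_\mu-\theta_0|\le c\mu$, and $\theta_{\mu_k}(w^k)+c\mu_k$ is nonincreasing while $\alpha$ is unchanged.

Start with $\|w^0-\bar w\|<R'$, $\mu_0\le R'$ and $\theta_0(w^0)+2c\mu_0<\theta_0(\bar w)+\Delta$. If $w^0,\dots,w^k$ lie within $R'$ of $\bar w$, then $w^{k+1}$ lies within $R$ and satisfies $\theta_0(w^{k+1})<\theta_0(\bar w)+\Delta$. So it also lies within $R'$.

The sequence is therefore bounded, and Assumption 1 follows from [18, Proposition 6.1]. By [18, Theorem 6.1], every accumulation point is B-stationary, and hence equals $\bar w$. □

On the instances of Theorem 5.3, runs that meet all the assumptions of [18, Theorem 6.1] can thus converge to at least $\prod_i(m_i^2/36)$ different objective values.

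### 6.2 Hardness in the Number of Cones

The instances of Theorem 5.3 are nearly separable, so their many minimizers do not by themselves imply hardness. We give a separate reduction.

In $\ell$-SUM, one is given $\ell$ lists of $d$ integers $\alpha_{ij}\in[0,W]$ and a target $\tau\in[0,\ell W]$. The question is whether one integer can be chosen from each list so that the sum is $\tau$. The problem is W[1]-hard in $\ell$ [6]. Under the exponential time hypothesis (ETH), it has no $d^{o(\ell)}$ algorithm, even for $\ell\le d$ and integers of $O(\ell\log d)$ bits [15]. These results are usually stated for a single list, and the passage to $\ell$ lists is standard.

**Theorem 6.2.** *Consider rational instances of (1.1) of input length $L$, with $p=0$, $M=N=I$, $q=0$, and a strongly convex $f$ whose Hessian has condition number below a suitable absolute constant. Deciding whether the optimal value is zero is W[1]-hard in $\ell$. Under ETH, it cannot be done in time $L^{o(\ell)}$.*

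*Proof.* Take $\mathcal K=(\mathcal K^{d+1})^\ell$. Since $z=x+y$, we may use $(y,z)$ as variables. Put
$$D_i=\operatorname{diag}\Big(1-\frac{\alpha_{ij}}{2\ell W}\Big)_{j=1}^d,\qquad S=\ell-\frac\tau{2\ell W},$$
and define

$$f=\sum_{i=1}^\ell\Big[(y_1^i-1)^2+\|\tilde z^i+D_i\tilde y^i\|^2-(y^i)^\top z^i+\tfrac12(z^i)^\top Jz^i\Big]+\frac1\ell\Big(\sum_{i=1}^\ell z_1^i-S\Big)^2.$$

The quadratic part of the first sum splits into blocks

$$\begin{pmatrix}1&-\frac12\\-\frac12&\frac12\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a^2&a-\frac12\\a-\frac12&\frac12\end{pmatrix},\quad a\in[\tfrac12,1].$$

Each has determinant at least $\frac18$ and trace in $(0,\frac32]$. The last term of $f$ is convex, with Hessian of norm two. Thus $f$ is strongly convex with bounded condition number.

At a feasible point, $(y^i)^\top z^i=0$ and all other terms are nonnegative. The minimum is attained, and we suppose first that it is zero. Then $y_1^i=1$ and $\tilde z^i=-D_i\tilde y^i$. By (2.1), either $z^i=0$, or $\|\tilde y^i\|=1$ and $D_i\tilde y^i=z_1^i\tilde y^i$. Hence each $z_1^i$ is zero or a diagonal entry of $D_i$. Their sum is $S>\ell-1$, which excludes zero, so they specify a solution of $\ell$-SUM.

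Conversely, let $(j_1,\dots,j_\ell)$ be a solution, and let $e_j$ denote the $j$-th unit vector. Then $y^i=(1,e_{j_i})$ and $z^i=(D_i)_{j_ij_i}Jy^i$ give $f=0$. □

## 7 Conclusion

For strongly convex quadratic objectives without upper-level inequalities, and with enough upper-level variables, an SOC complementarity constraint of dimension $m_i$ contributes a factor of order $m_i^2$ to the worst-case number of strict local minimizers. A scalar constraint contributes a factor of two. This growth occurs on open sets of well-conditioned instances of a test problem in [18], and the smoothing SQP method can converge to every one of the minimizers constructed. Its stationarity guarantee therefore cannot be raised to global optimality, even with one cone.

These are worst-case results. The wells we construct are shallow, and we make no claim about randomly generated instances. Two questions remain open: the optimal constant for one large cone, which lies between $1/4$ and $8$, and the sharpness of the factor $2^p$.
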